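# Sampling Wide, Sampling Blind: Output Dimension Is a Diversity Bottleneck on Order-Invariant Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity collapse in language models has been traced to next-token distributions that are badly ordered or too sharp. We show that on a broad class of long tasks the output layer forces such a collapse, and we compute its size. We allow any output embeddings of dimension $D\ge6$, any hidden state that is a deterministic function of the prefix, and any decoding rule that is monotone in the logits.

For lists of $m$ distinct tokens out of $n$, with $D\le m\le n$, we determine the validity–diversity frontier up to a universal constant factor per token. If validity must be at least the probability that $k$ uniform draws are distinct, the best diversity is $\big(\tfrac Dm\ln\tfrac{em}D\big)^{m-k}e^{\pm O(m)}$.

We then treat every task of length $O(n)$ whose validity ignores token order. At required validity $e^{-\lambda}$, with $n/\ln n\le\lambda=O(n)$, we characterize the optimal entropy to within $O(n\sqrt{\ln n})$. To this accuracy, it is optimal to sample first without reading one's own output and then finish with at most $D$ choices per step.

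For tasks that approximately prescribe how many tokens occur once, twice, and so on, we obtain the leading exponent of diversity at every fixed validity in $(0,1)$. When $D=n^{\gamma+o(1)}$ with $\gamma<1$, this exponent vanishes exactly when the prescribed counts follow a mixture of Poisson laws.

## 1 Introduction

A generator is often asked for outputs that are both correct and varied. Banayeeanzade et al. [1] identify two obstacles. *Order miscalibration* places invalid tokens above valid ones, and *shape miscalibration* concentrates the mass on a few valid tokens. They prove that both defects compound along a sequence, but their theorems take the defects as hypotheses. One assumes a precision–recall conflict at many steps, and the other assumes geometrically decaying probabilities. They leave open where the defects come from and whether training could remove them. This raises a question about all models at once:

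> *How much valid diversity can be reached when the network, its training and its rank-based decoder are all chosen optimally?*

We answer it in terms of the output layer. With $D$-dimensional embeddings, the tokens above a cutoff lie in a halfspace, and most sets of tokens are not cut out by a halfspace. This observation alone says little about sequences, because a generator chooses its own prefixes. It might steer toward prefixes whose valid continuations are easy to describe. It might also accept some failures and let the conditioning on validity do part of the work. A bound on diversity has to account for both strategies.

We find that on order-invariant tasks, a step with far more than $D$ options is essentially blind. Such steps satisfy the constraint hardly better than independent draws from pools fixed in advance. A generator that needs to react to what it has written must narrow its distribution.

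**Contributions.** All results concern the generators of Definition 3.2, which have a deterministic hidden state and a monotone decoder.

1. For duplicate-free lists with $6\le D\le m\le n$, we determine the frontier up to a constant factor per token, and we prove that sharp conditionals are unavoidable (Theorem 4.1).
2. For every order-invariant task of length $O(n)$, at validity between $e^{-O(n)}$ and $e^{-n/\ln n}$, we reduce the optimum to a combinatorial quantity that involves no embeddings (Theorem 5.2). The error is $O(\sqrt{\ln n})$ nats per vocabulary item, and the upper bound also applies at higher validity.
3. For approximate constraints on token frequencies, we compute the leading exponent at every fixed validity in $(0,1)$ (Theorem 5.3).

## 2 Related Work

**The softmax bottleneck.** Low-rank logits restrict the distributions that a model can express [2, 3], and this has been used to explain truncation sampling [4]. Small sets of tokens can still be placed on top [5] and given prescribed probabilities [6]. Zucchet et al. [7] study the capacity needed to represent distributions that are uniform on many tokens. These results concern given contexts or a given target distribution. We optimize over all sequence distributions, including the contexts they visit. We know of no earlier tight validity–diversity frontier in this setting.

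**Restricted samplers.** The closest sequence-level result is due to Menuhin and Naor [8]. They show that a card dealer with $B$ bits of memory that never repeats a card has on the order of $B$ effective choices per turn. Our generator has unlimited memory and may make errors, and only its last layer is restricted. Computational limits on autoregressive sampling are studied in [9, 10]. Our bounds hold with unlimited computation.

**Techniques.** Our list generator adapts the $\varepsilon$-net construction of Pach and Tardos [11], with copies in orthogonal subspaces as in [12]. Our upper bounds use the Poisson embedding of urn processes [13], offset symmetrization [14] and Maurey's sampling argument [15]. They are related in spirit to couplings for smoothed adversaries [16] and to low-complexity large deviations [17].

## 3 Preliminaries

The vocabulary is $[n]$ and outputs have length $m$. A *task* is a nonempty set $V\subseteq[n]^m$. It is *order-invariant* if it is closed under permuting positions. Logarithms are natural, and $C$ denotes a constant that may change from line to line.

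**Definition 3.1 (Validity and diversity [1]).** For a distribution $q$ on $[n]^m$, let $\tilde q=q(\cdot\mid V)$ and
$$\mathrm{Val}(q)=q(V),\qquad \mathrm{Div}(q)=e^{H(\tilde q)}/|V|.$$

**Definition 3.2 (Dimension-$D$ generator).** Fix embeddings $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^D$. At each prefix $y_{<t}$, the next-token distribution has the form
$$q(v\mid y_{<t})=\psi(\langle \mathbf h,\mathbf u_v\rangle).$$
Here $\mathbf h\in\mathbb R^D$ and the nondecreasing function $\psi:\mathbb R\to[0,\infty)$ may depend arbitrarily on the prefix. We write $\mathrm{Div}_D(V,\beta)$ for the supremum of $\mathrm{Div}(q)$ over all such generators, embeddings included, with $\mathrm{Val}(q)\ge\beta$.

This covers every network with a linear output layer, followed by temperature, top-$k$, top-$p$, min-$p$, or a cutoff chosen by an oracle that knows $V$. An output bias or a fixed tie-breaking order costs one extra dimension each.

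A *cut* is a set $\{v:\langle\mathbf h,\mathbf u_v\rangle>c\}$, and a *band* is a difference of two cuts. Cuts have VC dimension at most $D+1$. By the Sauer–Shelah lemma, the number of distinct intersections of bands with a given set of $N$ tokens is at most
$$\big(e+eN/(D+1)\big)^{2(D+1)}.\tag{1}$$

Let $q_t$ be the distribution at step $t$, and fix $s\ge1$. Call $v$ *light* if $q_t(v)\le1/s$ and *heavy* otherwise. The light part of $q_t$ is a combination of bands:
$$f_t:=q_t\,\mathbf 1[q_t\le 1/s]=\int_0^{1/s}\mathbf 1_{B_t(z)}\,dz,\qquad B_t(z)=\{v:z<q_t(v)\le1/s\}.\tag{2}$$

Our upper bounds use only (1) and (2). They therefore also hold for nonlinear output layers whose superlevel sets have VC dimension at most $D+1$.

## 4 Avoiding Repeats Fails: Wide steps obey the birthday bound

Let $V_{n,m}$ be the set of lists of $m$ distinct tokens. Define
$$\beta_k=\prod_{i=0}^{k-1}\Big(1-\frac in\Big),\qquad \kappa=\frac Dm\ln\frac{em}D .$$
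Thus $\beta_k$ is the probability that $k$ uniform draws are distinct. For $D\le m$ we have $\kappa\le1$.

**Theorem 4.1 (Frontier for duplicate-free lists).** *There is a universal constant $C$ such that the following hold for all integers $6\le D\le m\le n$ and $0\le k\le m$.*

1. *The optimal diversity satisfies*
$$C^{-m}\kappa^{m-k}\le\mathrm{Div}_D(V_{n,m},\beta_k)\le C^m\kappa^{m-k}.$$
2. *Let $q$ be a dimension-$D$ generator with $\mathrm{Val}(q)\ge\beta_k$, and let $s\ge\kappa n$. Conditioned on validity, the expected number of steps whose output token had probability at most $1/s$ is at most $k+Cm(\kappa n/s)^{1/5}$.*

**Corollary 4.2 (Shuffling).** *Let $6\le D\le n$ and $e^{-n/\ln^2n}\le\beta\le1$. The largest effective number $e^{H(\tilde q)}$ of permutations of $[n]$ that a dimension-$D$ generator can produce at validity at least $\beta$ is*
$$\big(D\ln(en/D)\big)^n e^{\pm O(n)}.$$

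*Proof.* For the lower bound take $k=0$. For the upper bound take $k=\lceil\sqrt2\,n/\ln n\rceil+1$. Then $\beta_k\le e^{-k(k-1)/2n}\le\beta$ and $\kappa^{-k}\le n^k=e^{O(n)}$. ∎

**Interpretation.** The lower bound comes from a generator that samples its first $k$ tokens uniformly, ignoring repeats, and afterwards uses cutoffs that admit only unused tokens. No network does better by more than a constant factor per token.

Part 2 derives shape miscalibration instead of assuming it. In a shuffle, the ideal probability of a valid token is of order $1/n$ at most steps. A reliable generator must give most of its outputs probability at least of order $1/(D\ln(en/D))$. For $D\le n^{0.99}$ the resulting diversity is $n^{-\Theta(n)}$, which is smaller than any exponential in the length. The proof is in Appendix A.

## 5 Adaptivity Fails: Optimal generators are first blind, then narrow

We now turn to arbitrary order-invariant tasks. These include quotas, coverage requirements, sum constraints and forbidden combinations of tokens.

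### 5.1 A normal form for every order-invariant task

**Definition 5.1 (Blind-then-narrow entropy).** For a prefix $w$, let $N_D(w)$ be the largest number of valid completions reachable with at most $D$ choices per step. That is, $N_D(w)=\mathbf 1[w\in V]$ if $|w|=m$, and otherwise
$$N_D(w)=\max_{|S|\le D}\sum_{v\in S}N_D(w\circ v).$$
A *box* is a product $A=A_1\times\dots\times A_k$, with $0\le k\le m$, of nonempty *pools* $A_i\subseteq[n]$, any two of which are equal or disjoint. Define
$$\mathsf B_D(V,\lambda)=\max\Big\{\ln(|A|\,N):\ A\text{ a box},\ N\ge1,\ \Pr_{w\sim\mathrm{Unif}(A)}[N_D(w)\ge N]\ge e^{-\lambda}\Big\}.$$

**Theorem 5.2 (Normal form).** *Fix $\alpha\ge1$. Let $V\subseteq[n]^m$ be order-invariant, with $m\le\alpha n$ and $6\le D\le n$. For $n/\ln n\le\lambda\le\alpha n$,*
$$\Big|\ln\mathrm{Div}_D(V,e^{-\lambda})-\big(\mathsf B_D(V,\lambda)-\ln|V|\big)\Big|\le C_\alpha\, n\sqrt{\ln n}.$$

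**Interpretation.** Entropies here range up to $m\ln n$, so the error is of lower order when $m=\Theta(n)$. At that scale, learned geometry and planning add nothing to a simple scheme: draw independently from fixed pools, then complete the output with at most $D$ options per step. A generator with validity above $e^{-n/\ln n}$ obeys the upper bound for $\lambda=n/\ln n$. The proof is in Appendix B.

### 5.2 Which frequency constraints collapse?

For a sequence $y$ and $j\ge1$, let $F_y(j)$ be the fraction of the vocabulary that occurs at least $j$ times in $y$. For a law $\nu$ on $\{0,1,2,\dots\}$, let $F_\nu(j)=\nu([j,\infty))$. Suppose that $\nu$ has finite mean $\alpha>0$. Put $m=\lfloor\alpha n\rfloor$ and
$$V_n(\nu,\varepsilon)=\Big\{y\in[n]^m:\ \sum_{j\ge1}|F_y(j)-F_\nu(j)|\le\varepsilon\Big\}.$$
A law is *mixed Poisson* if it is the law of $\mathrm{Poisson}(U)$ for a random $U\ge0$. Let $\alpha^*$ be the largest mean of a mixed Poisson law $\pi$ with $F_\pi\le F_\nu$.

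**Theorem 5.3 (Poisson criterion).** *Fix $\nu$ as above and $\beta\in(0,1)$. Let $6\le D\le n$ with $D=n^{\gamma+o(1)}$. Then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \left|\frac{\ln\mathrm{Div}_D(V_n(\nu,\varepsilon),\beta)}{m\ln n}+(1-\gamma)\Big(1-\frac{\alpha^*}{\alpha}\Big)\right|=0 .$$
*Moreover, $\alpha^*=\alpha$ if and only if $\nu$ is mixed Poisson.*

**Interpretation.** Suppose $\gamma<1$. Negative binomial counts are mixed Poisson, so they cost nothing at this scale. Any law whose variance is below its mean is not mixed Poisson, so it forces a loss of a power of $n$ per token. If $\nu$ has bounded support, then $\alpha^*=0$ and only $n^{\gamma+o(1)}$ effective choices per step remain. The proof is in Appendix C.

## 6 Future Work

On the tasks above, neither better training nor a better cutoff can remove the loss. Stepping outside Definition 3.2 can. Masking the used tokens gives uniform duplicate-free lists. With a random hidden state, $D=2$ suffices for every task, since the network can privately draw the next token and then rank it first. It would be useful to know how much of such side information each task needs.

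Two mathematical questions remain. One is to extend Theorem 5.2 to constraints that depend on order. The other is to match its upper bound at constant validity for general order-invariant tasks.

## References

[1] A. Banayeeanzade, Q. Yang, et al. Sampling more, getting less: Calibration is the diversity bottleneck in LLMs. arXiv:2605.11128, 2026.

[2] Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck. ICLR, 2018.

[3] H.-S. Chang, A. McCallum. Softmax bottleneck makes language models unable to represent multi-mode word distributions. ACL, 2022.

[4] M. Finlayson, J. Hewitt, A. Koller, S. Swayamdipta, A. Sabharwal. Closing the curious case of neural text degeneration. ICLR, 2024.

[5] A. Grivas, A. Vergari, A. Lopez. Taming the sigmoid bottleneck. AAAI, 2024.

[6] R. Basri, D. Jacobs. The softmax bottleneck does not limit the probabilities of the most likely tokens. 2026.

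[7] N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

[8] B. Menuhin, M. Naor. Shuffling cards when you are of very little brain. arXiv:2505.01287, 2025.

[9] C.-C. Lin, A. Jaech, X. Li, M. Gormley, J. Eisner. Limitations of autoregressive models and their alternatives. NAACL, 2021.

[10] G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen, L. Taschin. Limitations on autoregressive token generation via sequential sampling. arXiv:2610.14615, 2026.

[11] J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. J. Amer. Math. Soc., 2013.

[12] A. Kupavskii, N. Mustafa, J. Pach. New lower bounds for ε-nets. SoCG, 2016.

[13] L. Holst. On birthday, collectors', occupancy and other classical urn problems. Int. Stat. Rev., 1986.

[14] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

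[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

[16] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.

[17] S. Chatterjee, A. Dembo. Nonlinear large deviations. Adv. Math., 2016.

[18] L. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. Bull. Amer. Math. Soc., 1949.

[19] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

[20] A. Barbour, P. Hall. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc., 1984.

## A Analysis of Theorem 4.1

The upper bound generates the valid output by a race among independent clocks. The early clocks form a random set, and no band can avoid much of that set, however the band is chosen.

### A.1 Setup and notation

Let $X\sim\tilde q$, and write $r_t=\tilde q(\cdot\mid X_{<t})$ and $q_t=q(\cdot\mid X_{<t})$. Since $\tilde q=q/\mathrm{Val}(q)$ on $V$,
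$$\lambda:=\ln\frac1{\mathrm{Val}(q)}=\mathbb E\sum_{t}\ln\frac{r_t(X_t)}{q_t(X_t)}.\tag{3}$$
Let $K_s=\#\{t:q_t(X_t)\le1/s\}$ and $k_s=\mathbb EK_s$. Define the increasing function
$$\Phi(j)=\int_0^j\ln\frac n{n-z}\,dz=j+(n-j)\ln(1-j/n).$$
Comparing the sum with the integral gives $\ln(1/\beta_k)\le\Phi(k)$. We also use $(n/e)^m\le|V_{n,m}|\le n^m$.

**Lemma A.1.** *Let $R$ contain each token independently with probability $x\le m/n$. For $\eta\in(0,1]$, let*
$$Z=\max_{B\text{ a band}}\big((1-\eta)x|B|-|B\cap R|\big).$$
*Then $\mathbb EZ\le C\kappa m/\eta$.*

*Proof.* Let $R'$ be an independent copy of $R$. By Jensen's inequality,
$$\mathbb EZ\le\mathbb E\max_B\big((1-\eta)|B\cap R'|-|B\cap R|\big).$$
Tokens in $R\cap R'$ contribute negatively, so we drop them. Given $S=R\triangle R'$, each token of $B\cap S$ contributes $\pm(1-\eta/2)-\eta/2$, with independent fair signs. Each such term $T$ has $\mathbb Ee^{\eta T}\le e^{\eta^2/2-\eta^2/2}=1$.

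The expected maximum is therefore at most $\eta^{-1}$ times the logarithm of the number of sets $B\cap S$. Now apply (1), Jensen's inequality and $\mathbb E|S|\le2m$. The result is at most $C\eta^{-1}D\ln(em/D)=C\kappa m/\eta$. ∎

### A.2 An adaptive birthday inequality

**Lemma A.2.** *Let $0<j\le m$ be real with $j<n$, and put $\theta=\ln\frac n{n-j}$. For all $s\ge1$ and $\eta\in(0,1]$,*
$$\theta(k_s-j)\le\lambda-\Phi(j)+me^\theta\Big(\frac{\eta j}n+\frac{C\kappa m}{\eta s}\Big).$$

*Proof.* **The race.** Give each token an independent threshold $E_v\sim\mathrm{Exp}(1)$ and an initial load $\Lambda_1(v)=0$. At step $t$, the load of $v$ grows at speed $r_t(v)$, which is zero for used tokens. The first unused token whose load reaches its threshold is $X_t$. If this takes time $\tau_t$, then $\Lambda_{t+1}=\Lambda_t+\tau_tr_t$.

Let $\mathcal F_t$ be generated by the tokens and times before step $t$. By memorylessness, given $\mathcal F_t$ the residuals $E_v-\Lambda_t(v)$ of unused tokens are independent $\mathrm{Exp}(1)$ variables. Hence, given $\mathcal F_t$, we have $X_t\sim r_t$ and, independently, $\tau_t\sim\mathrm{Exp}(1)$. So $X\sim\tilde q$, and
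$$E_{X_t}=\Lambda_t(X_t)+\tau_tr_t(X_t).$$

Put $\xi_v=e^\theta\mathbf 1[E_v>\theta]-1$ and $M_t(v)=\mathbb E[1+\xi_v\mid\mathcal F_t]\ge0$. For unused $v$,
$$M_t(v)=e^{\min(\Lambda_t(v),\theta)}.$$

**One step.** Let $a_t=\min(E_{X_t},\theta)$ if $X_t$ is light, and $a_t=0$ otherwise. The inequality $\ln z\ge1-1/z$ gives
$$\ln\frac{r_t(X_t)}{q_t(X_t)}\ge a_t+1-e^{a_t}\frac{q_t(X_t)}{r_t(X_t)}.$$
The map $z\mapsto e^{\min(z,\theta)}$ is $e^\theta$-Lipschitz, and $\mathbb E\tau_t=1$. Therefore
$$\begin{aligned}\mathbb E\Big[e^{a_t}\frac{q_t(X_t)}{r_t(X_t)}\,\Big|\,\mathcal F_t\Big]&\le\sum_v\big(q_t(v)-f_t(v)\big)+\sum_vf_t(v)\big(M_t(v)+e^\theta r_t(v)\big)\\&\le1+\mathbb E[\langle f_t,\xi\rangle\mid\mathcal F_t]+e^\theta/s .\end{aligned}$$

The set $R=\{v:E_v\le\theta\}$ contains each token independently with probability $x=j/n$. Every band satisfies
$$\langle\mathbf 1_B,\xi\rangle=e^\theta\big(x|B|-|B\cap R|\big)\le e^\theta\big(\eta x|B|+Z\big).$$
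By (2) and $\sum_vf_t(v)\le1$, we get $\langle f_t,\xi\rangle\le e^\theta(\eta x+Z/s)$ on every outcome. Sum over $t$ and use (3), Lemma A.1 and $\kappa m\ge1$:
$$\lambda\ge\mathbb E\sum_ta_t-me^\theta\Big(\eta x+\frac{C\kappa m}{\eta s}\Big).$$

**Distinctness.** The tokens $X_t$ are distinct, so
$$\sum_ta_t\ge\theta K_s-\sum_{v=1}^n(\theta-E_v)_+ .$$
The last sum has expectation $n(\theta-1+e^{-\theta})=\theta j-\Phi(j)$. Combining the two displays proves the lemma. ∎

### A.3 Sharpness and the upper bound

*Proof of part 2.* Let $\rho=(\kappa n/s)^{1/5}\le1$. If $k>(1-\rho)m$, then $k_s\le m\le k+\rho m$.

Otherwise take $j=k+\rho m/2$ and $\eta=\rho^2$. Then $\rho m/2\le j\le(1-\rho/2)m$, so $e^\theta\le2/\rho$. Also $\lambda\le\Phi(k)\le\Phi(j)$ and $\theta\ge j/n$. Lemma A.2 gives
$$k_s\le j+\frac{2m}\rho\Big(\rho^2+\frac{C\rho^5m}{\rho^2j}\Big)\le k+C\rho m.\qquad∎$$

*Proof of the upper bound in part 1.* Bound the entropy of each step by its cross-entropy against $(q_t+1/n)/2$:
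$$H(X)\le m\ln2+\sum_t\mathbb E\min\Big\{\ln\frac1{q_t(X_t)},\ln n\Big\}=m\ln2+\int_1^nk_s\,\frac{ds}s .$$
Use $k_s\le m$ for $s<\kappa n$, and part 2 for $s\ge\kappa n$. This gives
$$H(X)\le m\ln(\kappa n)+k\ln(1/\kappa)+O(m)=m\ln n+(m-k)\ln\kappa+O(m).$$
Subtracting $\ln|V_{n,m}|$ finishes the proof. ∎

### A.4 A matching generator

The next lemma is a variant of the construction in [11] that works for subsets of every density.

**Lemma A.3.** *For $6\le D\le m$, there are $m$ points in $\mathbb R^D$ such that every subset $G$ of them contains a cut of size at least $\kappa|G|/34$.*

*Proof.* **A set system.** Consider the $\ell2^{\ell-1}$ edges of the cube $\{\pm1\}^\ell$. Write an edge as $(i,\sigma,\omega)$, where $i$ is its direction and $\sigma,\omega$ are its coordinates before and after $i$. For $x,y\in\{\pm1\}^\ell$, let
$$S(x,y)=\{(i,x_{<i},y_{>i}):x_i=y_i\}.$$

Given a set $G$ of edges, draw $y$ uniformly. For $i=1,\dots,\ell$, set $x_i=y_i$ if $(i,x_{<i},y_{>i})\in G$, and $x_i=-y_i$ otherwise. Then $S(x,y)\subseteq G$.

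Each update $(x_{<i},y_{\ge i})\mapsto(x_{\le i},y_{>i})$ is a bijection of the cube. So the edge examined at stage $i$ is uniform among the edges of direction $i$. Hence $\mathbb E|S(x,y)|=|G|/2^{\ell-1}$.

**Realization in $\mathbb R^6$.** Put $\bar x=\sum_jx_j10^{-j}$ and $\bar y=\sum_jy_j10^{j-\ell-1}$. For an edge $(i,\sigma,\omega)$, put
$$a=10^i\Big(\bar x-\sum_{j<i}\sigma_j10^{-j}\Big),\qquad b=10^{\ell+1-i}\Big(\bar y-\sum_{j>i}\omega_j10^{j-\ell-1}\Big).$$
If $x_{<i}=\sigma$, then $|a-x_i|\le1/9$, and otherwise $|a|>17$. The same holds for $b$, with $y_{>i}$, $\omega$ and $y_i$.

Thus $a^2-ab+b^2\le100/81$ when the edge lies in $S(x,y)$, and $a^2-ab+b^2\ge192/81$ when it does not. Embed the edge as the coefficient vector of $2-(a^2-ab+b^2)$, viewed as a polynomial in $\bar x,\bar y$. With $\mathbf h=(\bar x^2,\bar x\bar y,\bar y^2,\bar x,\bar y,1)$, the edges with positive logit are exactly those in $S(x,y)$.

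**Copies.** Place $g=\lfloor D/6\rfloor\ge D/12$ copies in orthogonal subspaces, so that $(x,y)$ can be chosen separately in each. Let $\ell$ be least with $g\ell2^{\ell-1}\ge m$, and keep any $m$ of the points. Every subset $G$ then contains a cut of size at least $|G|/2^{\ell-1}$.

We have $\ell\ge2$, and minimality gives $2^{1-\ell}>g(\ell-1)/(2m)$. Also $4^{\ell-1}\ge m/g\ge em/D$. Hence $2^{1-\ell}\ge\kappa/(24\ln4)\ge\kappa/34$. ∎

*Proof of the lower bound in part 1.* Split the vocabulary into $m$ groups, each of size at least $n/(2m)$. Give all tokens of a group the same point from Lemma A.3.

Sample the first $k$ tokens uniformly, using $\mathbf h=0$. At a step $t>k$, at least $m-t+1$ groups are untouched. Sample uniformly from a largest cut consisting of untouched groups. It has at least $\kappa n(m-t+1)/(68m)$ tokens.

These later steps never cause a repeat, so the validity is exactly $\beta_k$. Using $m^j/j!\le e^m$,
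$$H(\tilde q)\ge k\ln\frac ne+(m-k)\ln\frac{\kappa n}{68}+\ln\frac{(m-k)!}{m^{m-k}}\ge m\ln n+(m-k)\ln\kappa-O(m).\qquad∎$$

## B Analysis of Theorem 5.2

The total probability that a generator offers to each token through its light steps has a short approximate description. A union bound over these descriptions replaces the adaptive generator with a box.

### B.1 Setup and notation

Constants may depend on $\alpha$, and we may assume that $n$ is large. By order invariance, $N_D(w)$ depends only on the multiset of $w$. For $D'\le D$, keeping the best $D'$ children at each node gives
$$N_{D'}(w)\ge(D'/D)^{m-|w|}N_D(w).\tag{4}$$

**Lemma B.1.** *For $\lambda'\ge\lambda>0$,*
$$\mathsf B_D(V,\lambda')\le\mathsf B_D(V,\lambda)+\big(m\ln(\lambda'/\lambda)+1\big)\ln n.$$

*Proof.* Take an optimal pair $(A,N)$ for $\lambda'$, and let $W=\{w\in A:N_D(w)\ge N\}$. Deleting a coordinate of $w$ cannot decrease $N_D$, since the deleted token can be output next.

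The Loomis–Whitney inequality [18] states that $|W|^{k-1}\le\prod_{i=1}^k|W_{-i}|$, where $W_{-i}$ is the projection deleting coordinate $i$. So if $W$ has density $p$ in its box, some projection has density at least $p^{1-1/k}\ge p^{1-1/m}$.

After $\lceil m\ln(\lambda'/\lambda)\rceil$ deletions, or once no coordinate is left, the density is at least $e^{-\lambda}$. Each deletion reduces $\ln|A|$ by at most $\ln n$. ∎

### B.2 The lower bound

**Lemma B.2.** *For every $\lambda\ge0$ and $6\le D\le n$, some dimension-$D$ generator has validity at least $e^{-\lambda}$ and $H(\tilde q)\ge\mathsf B_D(V,\lambda)-\lambda-m\ln4$.*

*Proof.* Take an optimal pair $(A,N)$, and let $D'=\lfloor D/2\rfloor-1\ge D/4$. Number the distinct pools from 1. Let $j(v)$ be the number of the pool containing $v$, or $0$ if there is none. Set
$$\mathbf u_v=(v,v^2,\dots,v^{2D'},j(v),j(v)^2).$$

Pool $j$ is a cut, because it maximizes $-(j(v)-j)^2$. Any distribution $p$ on a set $S$ with $|S|\le D'$ is also available, by the usual moment-curve argument (compare [5, 6]). Let $P$ be the polynomial of degree less than $|S|$ that interpolates $p$ on $S$. For large $M$, the positive part of $P(v)-M\prod_{z\in S}(v-z)^2$ equals $p(v)$ for all $v\in[n]$. The constant terms of these polynomials are absorbed into $\psi$.

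The generator first draws $w$ uniformly from $A$. If $N_D(w)\ge N$, it outputs a uniform leaf of an optimal $D'$-ary tree of valid completions. By (4), that tree has at least $4^{-m}N$ leaves.

If $N_D(w)<N$, then $w$ has an invalid completion, since otherwise $N_D(w)$ would take its largest possible value $D^{m-|w|}$. The generator outputs such a completion.

Conditioned on validity, $w$ is uniform on at least $e^{-\lambda}|A|$ tuples. The bound follows. ∎

### B.3 Loads have short descriptions

Fix a generator with validity at least $e^{-\lambda}$. Put
$$\delta=e^{-\sqrt{\ln n}},\qquad s=D\delta^{-4}.$$
If $s>n$, then (4) and the box with $k=0$ give
$$H(\tilde q)\le\ln N_n(\varnothing)\le\mathsf B_D(V,\lambda)+4m\sqrt{\ln n},$$
and we are done. So assume $s\le n$.

A *load* is a vector $\Lambda=\sum_t\tau_tf_t$, where the $f_t$ are the light parts along some output, $\tau_t\ge0$ and $\sum_t\tau_t\le2m$.

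**Lemma B.3.** *There is a set $\mathcal A\subset[0,\infty)^n$ with $\ln|\mathcal A|\le C\delta n$ and the following properties.*

1. *For every load $\Lambda$, some $a\in\mathcal A$ satisfies $a\le\Lambda\le a^+$ coordinatewise, where $a^+_v=a_v+4\delta(1+a_v)$.*
2. *Every $a\in\mathcal A$ has $\|a\|_1\le2m$ and takes at most $J=\lceil C\delta^{-1}\ln n\rceil$ distinct positive values.*

*Proof.* By (2), a load is a nonnegative combination of band indicators with total weight at most $2m/s$. Add the empty band to make the weight exactly $2m/s$.

Sample $T=\lceil12m\ln n/(s\delta^2)\rceil$ bands independently, in proportion to their weights. Let $\Lambda'$ be the sum of their indicators times $\zeta=2m/(sT)$, so that $\zeta\le\delta^2/(6\ln n)$. Then $\Lambda'_v/\zeta$ is binomial with mean $\Lambda_v/\zeta$. Bernstein's inequality gives
$$\Pr\big[|\Lambda'_v-\Lambda_v|>\delta(1+\Lambda_v)\big]\le2e^{-\delta^2/(3\zeta)}\le2n^{-2}.$$
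So some sample satisfies $1+\Lambda'_v\in(1\pm\delta)(1+\Lambda_v)$ for all $v$.

Let $1+a_v$ be the largest integer power of $1+\delta$ not exceeding $\max\{1,(1+\Lambda'_v)/(1+\delta)\}$. Then
$$1+a_v\le1+\Lambda_v\le\frac{(1+\delta)^2}{1-\delta}(1+a_v)\le(1+4\delta)(1+a_v).$$
Let $\mathcal A$ consist of all vectors obtained in this way. Property 1 holds, and property 2 follows from $\|a\|_1\le\|\Lambda\|_1\le2m$.

Each $a$ is determined by $T$ bands. By (1) and $D\le\delta^4n$,
$$\ln|\mathcal A|\le CTD\ln n\le C(m\delta^2\ln^2n+D\ln n)\le C\delta n.\qquad∎$$

### B.4 The upper bound

**Poisson embedding.** Give each token an independent unit-rate Poisson process $\Pi_v$. At step $t$, continue reading $\Pi_v$ at speed $f_t(v)$, and run a fresh exponential clock of rate $1-\sum_vf_t(v)$. The first arrival ends the step, after time $\tau_t$. If it comes from $\Pi_v$, output $v$. Otherwise draw a heavy token in proportion to $q_t$.

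The output $Y$ has law $q$, and the $\tau_t$ are independent $\mathrm{Exp}(1)$ variables, independent of $Y$. With $\Lambda=\sum_t\tau_tf_t$, the light occurrences of $v$ correspond exactly to the points of $\Pi_v$ in $[0,\Lambda_v]$.

Let $\mathcal E$ be the event that $Y\in V$ and $\sum_t\tau_t\le2m$. By independence and Markov's inequality, $\Pr[\mathcal E]\ge e^{-\lambda}/2$. Given $\mathcal E$, the output has law $\tilde q$.

**Two unlikely events.** For $a\in\mathcal A$, let $\Pi(a)$ be the multiset containing $v$ once for each point of $\Pi_v$ in $[0,a_v]$. Let $P_1,P_2,\dots$ be the level sets of the positive values of $a$. Let $k_j$ count the elements of $\Pi(a)$ in $P_j$. Given these counts, $\Pi(a)$ is distributed as the multiset of a uniform element of
$$A=P_1^{k_1}\times P_2^{k_2}\times\cdots .$$

Put $u=4\alpha n/\sqrt{\ln n}$ and $\lambda'=\lambda+\ln|\mathcal A|+\ln n$. Call an outcome *bad* if, for some $a\in\mathcal A$, one of the following holds:

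- (i) $|\Pi(a^+)|-|\Pi(a)|>u$.
- (ii) $|\Pi(a)|\le m$, and the fraction of $w\in A$ with $N_D(w)\ge N_D(\Pi(a))$ is less than $e^{-\lambda'}$.

For fixed $a$, the difference in (i) is Poisson with mean at most $C\delta n$. It exceeds $u$ with probability at most $(C\delta n/u)^u\le e^{-2\alpha n}$.

For fixed $a$, event (ii) has probability at most $e^{-\lambda'}$. Indeed, given the counts, it requires a uniform element of $A$ to lie in a subset of density less than $e^{-\lambda'}$.

A union bound over $\mathcal A$, together with $\lambda\le\alpha n$, gives $\Pr[\text{bad}]\le2e^{-\lambda}/n$. Hence $\Pr[\text{bad}\mid\mathcal E]\le4/n$.

Let $\mathcal T$ be the set of outputs produced by some outcome in $\mathcal E$ that is not bad. Then $\tilde q(\mathcal T)\ge1-4/n$, so
$$H(\tilde q)\le\ln|\mathcal T|+\ln2+(4/n)\,m\ln n.\tag{5}$$

**Counting $\mathcal T$.** For each $y\in\mathcal T$, fix such an outcome and an $a\in\mathcal A$ with $a\le\Lambda\le a^+$. Label each position of $y$ as follows:

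- $j$, if its token is light, lies in $P_j$, and comes from a point counted in $\Pi(a)$;
- *extra*, if its token is any other light token;
- *heavy*, if its token is heavy.

Since (i) fails, at most $u$ positions are extra. The *record* of $y$ consists of $a$, the labels and the extra tokens. There are at most $|\mathcal A|(J+2)^mn^u$ records, and each record determines the box $A$.

Let $w\in A$ list the tokens labelled 1, then those labelled 2, and so on. Its multiset is $\Pi(a)$.

Fix the record and $w$, so that only the heavy tokens of $y$ are unknown. Given the earlier heavy tokens, the prefix before the next one is known, so that token has fewer than $s$ possible values. Write the extra tokens after $w$, followed by the heavy tokens in their original order. By order invariance, the possible outputs $y$ map injectively to the leaves of a tree of valid completions of $w$. This tree has at most $s$ children per node. By (4), it has at most $(s/D)^mN_D(w)$ leaves.

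Since (ii) fails, the pair $(A,N_D(w))$ is feasible in the definition of $\mathsf B_D(V,\lambda')$. Thus $N_D(w)\le e^{\mathsf B_D(V,\lambda')}/|A|$. Summing over the at most $|A|$ choices of $w$, and then over the records,
$$\begin{aligned}\ln|\mathcal T|&\le\mathsf B_D(V,\lambda')+m\ln(s/D)+\ln|\mathcal A|+m\ln(J+2)+u\ln n\\&\le\mathsf B_D(V,\lambda')+Cn\sqrt{\ln n}.\end{aligned}$$

Finally, $\lambda\ge n/\ln n$ gives $\ln(\lambda'/\lambda)\le C\delta\ln n$. So Lemma B.1 replaces $\lambda'$ with $\lambda$ at cost $O(n)$. Together with (5) and Lemma B.2, this proves Theorem 5.2. ∎

## C Analysis of Theorem 5.3

### C.1 Setup and notation

We use two standard results.

- If a function of $k$ independent variables changes by at most $c$ when one variable changes, then each of its tails at distance $z$ from the mean has probability at most $e^{-2z^2/(kc^2)}$ [19].
- The law $\mathrm{Binomial}(k,p)$ is within total variation distance $p$ of $\mathrm{Poisson}(kp)$ [20].

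**Lemma C.1.** *Let $\pi_i$ be laws at total variation distance $o(1)$ from mixed Poisson laws with bounded means. Suppose that $\sum_j(F_{\pi_i}(j)-F_\nu(j))_+\to0$. Then along a subsequence, $\pi_i$ and its mean converge to a mixed Poisson law $\pi$ and its mean, and $F_\pi\le F_\nu$.*

*Proof.* The mixing laws have bounded means, so they converge weakly along a subsequence. Hence $\pi_i$ converges pointwise to a mixed Poisson law $\pi$, and $F_\pi\le F_\nu$. For every $b$,
$$\sum_{j>b}F_{\pi_i}(j)\le\sum_{j>b}F_\nu(j)+o(1).$$
The mean of a law is the sum of its tail function, so the means converge. ∎

In particular, the maximum defining $\alpha^*$ is attained. If $F_\pi\le F_\nu$ and the means agree, then $\pi=\nu$. This proves the last sentence of the theorem.

### C.2 The lower bound

Let $U$ be a mixing variable attaining $\alpha^*$. Choose a finitely valued $0\le U'\le U$ with $\mathbb EU'<\alpha$ and $\mathbb EU'$ as close to $\alpha^*$ as desired. The law $\pi'$ of $\mathrm{Poisson}(U')$ satisfies $F_{\pi'}\le F_\nu$.

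Split the vocabulary into pools in proportion to the law of $U'$. From a pool $P$ with value $z$, make $\lfloor z|P|\rfloor$ uniform draws. This defines a box $A$ with $k=(\mathbb EU'+o(1))n$ coordinates and $\ln|A|=k\ln n-O(n)$.

For $w$ uniform in $A$, the two standard results give $F_w(j)\to F_{\pi'}(j)$ in probability for each $j$. The sums over $j$ also converge. Hence $\sum_j|F_w(j)-F_{\pi'}(j)|=o(1)$ with probability tending to one.

For such $w$, sort the tokens by their counts and add occurrences until the profile is
$$j\mapsto\max\{F_w(j),\lfloor nF_\nu(j)\rfloor/n\}.$$
The resulting multiset has size $m+o(n)$. Add $o(n)$ occurrences, or remove $o(n)$ of the added ones, to reach size exactly $m$. The final multiset $y$ contains $w$ and has $\sum_j|F_y(j)-F_\nu(j)|=o(1)$. It is therefore valid for large $n$.

Its counts $c_v$ satisfy, for every fixed $b$,
$$\sum_v\ln(c_v!)=n\sum_jF_y(j)\ln j\le m\ln b+\Big(\sum_{j>b}F_\nu(j)+o(1)\Big)n\ln m .$$
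So this sum is $o(n\ln n)$. Counting orderings gives
$$\ln|V_n(\nu,\varepsilon)|=m\ln n-o(n\ln n),\qquad \ln N_n(w)\ge(m-k)\ln n-o(n\ln n).$$
By (4), $\ln N_D(w)\ge(m-k)\ln D-o(n\ln n)$.

Lemma B.2 with $\lambda=\ln(1/\beta)$ now yields a generator with validity at least $\beta$ and
$$H(\tilde q)\ge k\ln n+(m-k)\ln D-o(n\ln n).$$
Letting $\mathbb EU'\to\alpha^*$ gives the lower bound.

### C.3 The upper bound

Apply Theorem 5.2 with $\lambda=n/\ln n$, and take an optimal box. Delete the coordinates whose pools have fewer than $\ln n$ tokens, and let $k$ coordinates remain. Each deleted coordinate contributed at most $\ln\ln n$ to $\ln|A|$. Each completion step contributes at most $\ln D$ to $\ln N$. So every generator with validity at least $\beta$ has
$$H(\tilde q)\le k\ln n+(m-k)\ln D+o(n\ln n).\tag{6}$$

A uniform $w$ in the reduced box has a valid completion with probability at least $e^{-\lambda}$. Whenever it does,
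$$\Psi(w):=\sum_j(F_w(j)-F_\nu(j))_+\le\varepsilon .$$
Changing one coordinate changes $\Psi$ by at most $2/n$. The bounded differences inequality therefore gives
$$\mathbb E\Psi\le\varepsilon+\sqrt{2m\lambda}/n=\varepsilon+o(1).$$

Let $\pi_n$ be the law of the count in $w$ of a uniformly random token. It has mean $k/n$ and tail function $\mathbb EF_w$. Jensen's inequality gives
$$\sum_j(F_{\pi_n}(j)-F_\nu(j))_+\le\varepsilon+o(1).$$
Moreover, $\pi_n$ is a mixture of binomial laws with success probabilities at most $1/\ln n$. So it is within total variation distance $1/\ln n$ of a mixed Poisson law with the same mean.

Lemma C.1, applied along any sequence with $\varepsilon\to0$ and $n\to\infty$ fast enough, shows that
$$\limsup_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ k/n\le\alpha^*.$$
The right side of (6) is nondecreasing in $k$. Substituting this bound and subtracting $\ln|V_n(\nu,\varepsilon)|$ completes the proof. ∎

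## D Limitations

**The bounds concern long outputs made of single-token items.** The constants are not optimized, and Theorem 4.1 forces a loss only when $m$ is well above $D$. The results do not explain collapse on short prompts. As in [1], different orderings of the same tokens count as different outputs.

**The generator class has boundaries.** Token-specific masks, backtracking and randomly sampled hidden states lie outside Definition 3.2. Restarting from scratch until a perfect judge accepts is covered, since it produces $\tilde q$ in $1/\mathrm{Val}(q)$ expected attempts.

**The matching generators are idealized.** They use high-precision embeddings and unrestricted networks. The one in Lemma B.2 also deliberately fails on prefixes with few completions. They show that the upper bounds are tight, and we make no claim that training finds them.
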